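\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\newcommand{\Eb}{\overline{\mathbb{E}}}

\begin{document}
\title{Is Super-Scalability Good for Every Peer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spatial peer-to-peer model of Baccelli, Mathieu, Norros and Varloot, the fluid download time decreases when demand grows uniformly. We ask whether a peer can be slowed down when demand grows somewhere else. We establish the fluid limit for uneven demand on a compact domain, with exponential file sizes, and answer the question in that limit.

Suppose that peers at distance $r$ exchange data at the TCP rate $C/r$, with no limit on the range. In Euclidean or hyperbolic space of any dimension, and whenever the distance satisfies Ptolemy's inequality, extra demand slows down no peer. In an arbitrary metric space it can multiply the latency of a peer by at most $2/\sqrt3$, and this constant is optimal. With a finite peering range in the plane, the slowdown is unbounded. Replacing the range by an exponential throttle removes the slowdown and preserves the latency under uniform demand.
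\end{abstract}

\section{Introduction}

When the bottleneck of a Peer-to-Peer (P2P) system lies in the connections between peers, each additional neighbor brings additional bandwidth. Baccelli, Mathieu, Norros and Varloot \cite{bmnv} built a spatial model on this observation. In its fluid limit, the latency is inversely proportional to the square root of the arrival rate, a property they named \emph{super-scalability}.

That law compares two uniform demands, whereas a file usually becomes popular in some places first. Newcomers then have two opposite effects on a given peer. They upload to it, but they also upload to its neighbors, who finish earlier and leave. These departures keep other peers in the system for longer, and so on with alternating signs. This paper asks whether the net effect can be harmful, and by how much.

\subsection{Contributions}

{\bf A fluid limit for uneven demand.} For exponential file sizes on a compact domain, and under mild conditions on the rates, Section~\ref{sec:fluid} shows that the rescaled population converges at high load to the unique solution of a matrix scaling equation. The results below concern this limit.

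{\bf A sharp bound on the slowdown.} Our main result is Theorem~\ref{thm:main}. If the time needed to send a bit between two locations is continuous and satisfies the triangle and Ptolemy inequalities up to a factor $p\ge1$, then no increase of the demand multiplies the latency of any peer by more than
\begin{equation}\label{eq:H}
H(p)=\frac{p}{\sqrt{2p-1}} .
\end{equation}
This is optimal for every $p$. For TCP with unlimited range it gives $H(1)=1$ in Euclidean spaces, hyperbolic spaces and trees, and $H(2)=2/\sqrt3\approx1.155$ in all metric spaces. The TCP exponent is critical: in the hyperbolic plane, the rate $C/r^\alpha$ with $0<\alpha<2$ protects every peer if and only if $\alpha\le1$.

{\bf The cost of a peering range.} Section~\ref{sec:range} shows that in the basic model of \cite{bmnv}, which has a finite range, extra demand can slow some peers down by an arbitrary factor. In the plane, a nonincreasing rate function with bounded slowdown cannot decay faster than exponentially. The rate $Ce^{-r/R}/r$ has no slowdown at all.

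\subsection{Related Work}

{\bf Spatial P2P models.} The model comes from \cite{bmnv,bmn11}, and its stationary regime in Euclidean space is constructed in \cite{bmn17}. These works assume uniform arrivals. Our proof of the fluid limit borrows the balance equation for pairs of peers that underlies their repulsion theorem.

{\bf Matrix scaling and matching.} The fluid equation is the symmetric form of Sinkhorn's scaling problem \cite{sinkhorn,idel}. Existence and uniqueness are classical for matrices, and we include a proof only because our rates may be singular. The effect of adding agents has been studied in two-sided matching markets \cite{crawford}, including a model with a closely related equilibrium equation \cite{dlms}. There, the signs come from the division into two sides. Here every peer serves every other, and the sign comes from the geometry.

{\bf Potential theory.} If the rate function is a Green function, the absence of slowdown follows in a few lines from the classical domination principle. This covers $C/r$ in $\R^2$ and $\R^3$, and we use that argument for the exponential throttle. The principle already fails for $C/r$ in $\R^4$, where a uniform sphere has a larger potential at its center than on its surface. Kernels whose inverse is a quasi-metric satisfy it only up to a constant, and Grigor'yan and Verbitsky \cite{gv} derive from this pointwise estimates for related nonlinear equations. From this literature \cite{fnv,gv} we take the change of kernel that turns Ptolemy's inequality into a triangle inequality. To our knowledge, the exact comparison under Ptolemy's inequality and the constant \eqref{eq:H} are new.

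\section{Slowdown Toy Example}\label{sec:toy}

Consider three sites $x,y,z$ and files of unit size. The rate between two peers is $\kappa\le 1$ if both are at $y$, or if one is at $x$ and the other at $z$. It is $1$ in all other cases. We treat populations as real numbers. By Little's law, the arrival rate at a site is the product of its population and its download rate.

At first, peers arrive only at $y$, at rate $\kappa$. The population at $y$ is then $1$, and an occasional peer at $z$ downloads at rate $1$.

Now let peers also arrive at $x$, so that the populations become $t$ at $x$ and $s$ at $y$. Balance at $y$ reads $s(\kappa s+t)=\kappa$. Hence the rate at $z$ becomes
\begin{equation}\label{eq:toy}
s+\kappa t=s+\kappa^2\left(\frac1s-s\right).
\end{equation}
As the demand at $x$ grows, $s$ decreases from $1$ to $0$. If $\kappa^2\ge1/2$, the rate \eqref{eq:toy} never falls below $1$. If $\kappa^2=1/(2p)$ with $p>1$, it falls to $1/H(p)$, at $s=1/\sqrt{2p-1}$. The newcomers have removed the peers that $z$ relied on, and they are too far from $z$ to replace them.

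We will see that no arrangement of sites and demands does more harm than this one, for a suitable definition of $p$.

\section{P2P Systems with Uneven Demand}\label{sec:model}

We keep the dynamics of \cite{bmnv} and let the arrival rate depend on the location.

{\bf Spatial domain.} Peers live in a compact metric space $(D,d)$. When we speak of an unbounded space such as the plane, $D$ ranges over its compact subsets. Measures are finite and nonnegative, and $|m|$ is the mass of $m$. The total variation norm is denoted by $\|\cdot\|$.

{\bf Data rate.} Peers at $x$ and $y$ serve each other at rate $f(x,y)\in[0,\infty]$, where $f$ is symmetric and Borel. We write $f(r)$ when the rate depends only on $r=d(x,y)$. Rates are additive. For a measure $m$, set
\[
fm(x)=\int f(x,y)\,m(dy),\qquad \Lambda m=(fm)\,m .
\]
Thus $fm$ is the download rate offered by a population $m$, and the measure $\Lambda m$ is the throughput that this population receives. We say that $m$ has \emph{finite energy} if $\int fm\,dm<\infty$.

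{\bf Arrivals and departures.} The \emph{demand} is a nonzero measure $\lambda$ on $D$. At load $n$, peers arrive as a Poisson process of intensity $n\lambda(dx)\,dt$. File sizes are independent and exponential with mean $F$, and a peer leaves when its download ends. Replacing $f$ by $f/F$, we take $F=1$.

{\bf Admissibility.} We call $\lambda$ \emph{admissible} if:
\begin{enumerate}
\item[(A1)] there are $c,r_0>0$ such that $f(x,y)\ge c$ whenever $d(x,y)\le r_0$;
\item[(A2)] for each $\varepsilon>0$ there is a finite, continuous, symmetric $g$ with $0\le g\le f$ and $\sup_x (f-g)\lambda(x)\le\varepsilon$.
\end{enumerate}
If $f$ is finite, continuous and positive, every demand is admissible. In the Euclidean or hyperbolic plane, or on a flat torus, every demand with bounded density is admissible if $f(r)$ is nonincreasing and $0<\int_0^1rf(r)dr<\infty$. The same holds for $C/r$ in higher dimensions. Admissibility implies that $f\lambda$ is bounded. It is preserved by sums and by multiplication by a bounded density.

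Fix a partition of $D$ into Borel sets $D_1,\dots,D_\ell$ of diameter at most $r_0$, and let $c_0=c/\ell$. By (A1) and the Cauchy--Schwarz inequality, every measure $m$ satisfies
\begin{equation}\label{eq:coer}
\int fm\,dm\ge c_0|m|^2 .
\end{equation}

\section{Study of the Model}\label{sec:fluid}

In this section we identify the fluid steady state, connect it with the stochastic system, and define the slowdown.

\subsection{Steady State}

In a fluid steady state, throughput matches demand everywhere.

\begin{prop}\label{prop:eq}
For each admissible $\lambda$ there is a unique measure $\beta$ such that
\begin{equation}\label{eq:fluid}
\Lambda\beta=\lambda .
\end{equation}
\end{prop}

We call $\beta$ the population, $\mu=f\beta$ the rate and $W=1/\mu$ the latency. By (A1) and \eqref{eq:fluid}, $\mu$ is positive and finite $\beta$-a.e., so $\beta=W\lambda$. For a uniform demand on a torus, these are the fluid formulas of \cite{bmnv}. The proof uses two estimates.

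\begin{lem}\label{lem:stab}
(a) Let $\rho,\beta$ have finite energy, and let $\chi\in[-1,1]$ be the density of $\rho-\beta$ with respect to $\rho+\beta$. Then
\[
\int\chi\,d(\Lambda\rho-\Lambda\beta)\ge\frac{c_0}2\|\rho-\beta\|^2 .
\]
(b) Let $e$ be symmetric, with $0\le e\le f$ and $e\lambda\le\varepsilon$. If $\Lambda\beta\le\lambda$, then $\int e\beta\,d\beta\le\sqrt\varepsilon\,|\beta|$.
\end{lem}

\begin{IEEEproof}
(a) With $\sigma=(\rho+\beta)/2$, we have $\rho=(1+\chi)\sigma$ and $\beta=(1-\chi)\sigma$. By symmetry of $f$, the left side equals
\[
\iint f(x,y)\,(\chi(x)+\chi(y))^2\,\sigma(dx)\sigma(dy).
\]
The square is at least $4\chi^+(x)\chi^+(y)+4\chi^-(x)\chi^-(y)$. Now apply \eqref{eq:coer} to $(\rho-\beta)^\pm=2\chi^\pm\sigma$.

(b) We have $\int(e\beta)^2d\beta\le\int e\beta\,d\lambda=\int e\lambda\,d\beta\le\varepsilon|\beta|$. The Cauchy--Schwarz inequality gives the claim.
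\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:eq}]
Uniqueness follows from Lemma~\ref{lem:stab}(a).

By (A2), $\varphi\mapsto f(\varphi\lambda)$ is a norm limit of compact operators on $C(D)$, so it is compact. For $\eta>0$, Schauder's theorem gives a fixed point $u$ of $u\mapsto f(\lambda/(\eta+u))$ in $\{0\le u\le\sup f\lambda/\eta\}$. The measure $\beta_\eta=\lambda/(\eta+u)$ satisfies $\Lambda\beta_\eta=\lambda-\eta\beta_\eta$, and $c_0|\beta_\eta|^2\le|\lambda|$ by \eqref{eq:coer}. By Lemma~\ref{lem:stab}(a), $\beta_\eta$ converges in total variation, as $\eta\to0$, to some $\beta\ll\lambda$.

Take $g$ as in (A2). Lemma~\ref{lem:stab}(b), applied to $\beta_\eta$ and $e=f-g$, gives in the limit $\|(g\beta)\beta-\lambda\|\le\sqrt\varepsilon|\beta|$. Taking maxima, we can let $g$ increase along a sequence $\varepsilon\to0$. It then converges to $f$ almost everywhere for $\lambda\otimes\lambda$, and \eqref{eq:fluid} follows by monotone convergence.
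\end{IEEEproof}

\subsection{Fluid Limit}

Let $\Phi_t$ be the counting measure of the peers at load $n$, starting from an empty system. For a horizon $T\ge1$, write $\Eb\,G(\Phi)=\frac1T\int_0^T\mathbb{E}\,G(\Phi_t)\,dt$.

\begin{thm}[Fluid limit]\label{thm:fluid}
Let $\lambda$ be admissible and let $\varphi$ be bounded and Borel. As $n\to\infty$, uniformly in $T\ge1$,
\[
\Eb\left|\frac1{\sqrt n}\int\varphi\,d\Phi-\int\varphi\,d\beta\right|\longrightarrow0 .
\]
\end{thm}

Since the convergence is uniform in $T$, it covers long-run averages.

\begin{IEEEproof}
We use three times the fact that the total decrease of a nonnegative functional of $\Phi_t$ is at most its initial value plus its total increase. Sums over $x$ run over the peers present, and $\mu_x=\sum_{y\ne x}f(x,y)$ is the departure rate of $x$. Constants $K$ depend only on $f$ and $\lambda$. Constants $K'$ may also depend on the partition chosen below.

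\emph{Number of peers.} The functional $|\Phi|$ gives $\Eb\sum_x\mu_x\le n|\lambda|$. Since $\sum_x\mu_x\ge c_0|\Phi|^2-c|\Phi|$, we get $\Eb|\Phi|^2\le Kn$. By uniform approximation, it is therefore enough to treat $\varphi=1_A$.

\emph{Discretization.} Fix $\varepsilon>0$. Take a finite Borel partition $(B_i)$ that refines $(D_1,\dots,D_\ell)$ and $(A,A^c)$. On $B_i\times B_j$, let $\bar f$ be the infimum of $f$, capped at a large constant. By (A2), the partition and the cap can be chosen so that $e=f-\bar f$ satisfies $e\lambda\le\varepsilon$ and $\bar f$ satisfies \eqref{eq:coer}.

Let $e_x=\sum_{y\ne x}e(x,y)$. The functional $\sum_xe_x$ increases at mean rate at most $2n\varepsilon|\Phi|$. It decreases at mean rate $2\sum_x\mu_xe_x\ge2\sum_xe_x^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
\Eb\sum_xe_x\le\sqrt{n\varepsilon}\;\Eb|\Phi|\le K\sqrt\varepsilon\,n .
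\end{equation}

\emph{Drift.} Discard the cells with $\lambda(B_i)=0$, which stay empty. Put $\rho_i=\Phi(B_i)/\sqrt n$, $\beta_i=\beta(B_i)>0$ and
\[
V=\sum_i\int_{\beta_i}^{\rho_i}\frac{s-\beta_i}{s+\beta_i}\,ds\ \ge0 .
\]
The partial derivatives of $V$ are $\chi_i=(\rho_i-\beta_i)/(\rho_i+\beta_i)$, and its second derivatives are bounded. Jumps of $\rho$ have size $1/\sqrt n$ and average rate at most $2n|\lambda|$. With $d_i=\sum_{x\in B_i}\mu_x$, Taylor's formula gives
\[
\Eb\sum_i\chi_i\left(\frac{d_i}n-\lambda(B_i)\right)\le\frac{K'}{\sqrt n}.
\]
Moreover,
\begin{align*}
\frac{d_i}n&=\rho_i\sum_j\bar f_{ij}\rho_j-\frac{\bar f_{ii}\rho_i}{\sqrt n}+\frac1n\sum_{x\in B_i}e_x,\\
\lambda(B_i)&=\beta_i\sum_j\bar f_{ij}\beta_j+\int_{B_i}e\beta\,d\beta .
\end{align*}
Apply Lemma~\ref{lem:stab}(a) to the matrix $\bar f$, and bound the remaining terms by \eqref{eq:err} and Lemma~\ref{lem:stab}(b). We obtain
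\[
\frac{c_0}2\,\Eb\Big(\sum_i|\rho_i-\beta_i|\Big)^2\le K\sqrt\varepsilon+\frac{K'}{\sqrt n}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{IEEEproof}

\subsection{Slowdown}

Consider two admissible demands $\lambda\le\lambda'$, and use primes for the second system. We call \emph{incumbents} the peers that come from $\lambda$. In the second system, they are obtained by marking an arrival at $x$ with probability $\frac{d\lambda}{d\lambda'}(x)$.

The \emph{slowdown} $S(f)$ is the smallest constant such that
\[
\mu(z)\le S(f)\,\mu'(z),\quad\text{that is,}\quad W'(z)\le S(f)\,W(z),
\]
for all admissible $\lambda\le\lambda'$ and all locations $z$. It is infinite if there is no such constant. Thus $S(f)=1$ means that extra demand never harms anybody.

To relate this to the stochastic system, define the mean latency of a class of peers as in Little's law: their average number $\Eb$ divided by their arrival rate. Theorem~\ref{thm:fluid}, applied with $\varphi=1_A$ in the first system and $\varphi=1_A\,d\lambda/d\lambda'$ in the second, gives the following.

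\begin{cor}\label{cor:stoch}
Let $\lambda(A)>0$. Raising the arrival intensity from $n\lambda$ to $n\lambda'$ multiplies the mean latency of the incumbents in $A$ by a factor that converges, as $n\to\infty$ and uniformly in $T\ge1$, to
\[
\frac{\int_AW'd\lambda}{\int_AW\,d\lambda}\le S(f).
\]
\end{cor}

\section{Bounds on the Slowdown}\label{sec:main}

In this section, the time per bit $\delta=1/f$ is assumed to be finite and continuous on $D\times D$, except in Lemma~\ref{lem:low}. It may vanish, as it does on the diagonal for TCP. For $p\ge1$, consider the triangle and Ptolemy inequalities
\begin{align}
\delta(y,y')&\le p\,[\delta(x,y)+\delta(x,y')],\label{eq:T}\\
\delta(x,z)\delta(y,y')&\le p\,[\delta(x,y)\delta(z,y')+\delta(x,y')\delta(z,y)],\label{eq:P}
\end{align}
required for all points, distinct or not.

\subsection{Comparison of Steady States}

\begin{thm}[Comparison]\label{thm:main}
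Let $\beta,\beta'$ be measures such that $\beta$ has finite energy and $\Lambda\beta\le\Lambda\beta'$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:T}, $|\beta|\le H(p)\,|\beta'|$.
\item[(b)] Under \eqref{eq:T} and \eqref{eq:P}, $f\beta\le H(p)\,f\beta'$ everywhere. In particular, $S(f)\le H(p)$.
\end{enumerate}
\end{thm}

In the toy example with $\kappa^2=1/(2p)$, the values of $\delta$ lie in $[1,\sqrt{2p}]$, so \eqref{eq:T} and \eqref{eq:P} hold. The bound in (b) is therefore attained for every $p$.

The core of the proof is the next lemma. It says how large an outside population $\nu$ must be in order to shrink a population from $\beta$ to $b$ without any loss of throughput.

\begin{lem}\label{lem:key}
Let $D$ be finite, let $0<f<\infty$, and assume \eqref{eq:T}. Let $\beta\ge b\ge0$ and $\nu\ge0$ be vectors such that
\begin{equation}\label{eq:con}
\beta_y\,f\beta(y)\le b_y\,[fb(y)+f\nu(y)]\qquad\text{for all }y.
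\end{equation}
Then $|\beta|^2\le|b|^2+2p\,|b|\,|\nu|$.
\end{lem}

\begin{IEEEproof}
Fix $\nu$ and $\varepsilon>0$. Over all pairs $\beta\ge b\ge0$ that satisfy \eqref{eq:con}, we maximize
\[
G=J-\varepsilon|b|,\qquad\text{where}\quad J=\frac{|\beta|^2-|b|^2}{|b|+\varepsilon}.
\]
It is enough to show that $\max G\le\max(4\varepsilon,2p|\nu|)$. The lemma then follows on multiplying by $|b|+\varepsilon$ and letting $\varepsilon\to0$.

\emph{The maximizer.} Condition \eqref{eq:con} reads $g_y\le0$, where
\[
g_y=\sum_{y'}f(y,y')\,(\beta_y\beta_{y'}-b_yb_{y'})-b_y\,f\nu(y).
\]
All terms of the sum are nonnegative. The term $y'=y$ shows that $b_y=0$ forces $\beta_y=0$, and that $\beta_y-b_y\le f\nu(y)/f(y,y)$. Hence $\Delta=|\beta|-|b|$ is bounded, and so is
\begin{equation}\label{eq:J}
J=2\Delta+\frac{\Delta(\Delta-2\varepsilon)}{|b|+\varepsilon}.
\end{equation}
Thus $G\to-\infty$ as $|b|\to\infty$, and the maximum is attained. From now on, $(\beta,b)$ is a maximizer.

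If $\Delta<2\varepsilon$, then $G\le4\varepsilon$ by \eqref{eq:J}, so assume that $\Delta\ge2\varepsilon$. No site has $\beta_y=b_y>0$. Indeed, setting both values to zero would preserve the constraints and $\Delta$, and would increase $G$ by \eqref{eq:J}. Therefore $\beta_y>b_y>0$ on the support $Y$ of $\beta$. We keep only the variables and constraints indexed by $Y$.

\emph{The multipliers.} Every $g_y$ has a negative derivative in the direction $(-\beta,0)$. The Karush--Kuhn--Tucker conditions therefore hold \cite{mf}: $\nabla G$ is a nonnegative combination of the $\nabla g_y$. We write this as
\begin{equation}\label{eq:kkt}
\nabla G=\tau\sum_{y\in Y}\psi_y\nabla g_y,\qquad\tau=\frac{2|\beta|}{|b|+\varepsilon},\quad\psi\ge0 .
\end{equation}
The $\beta_y$ component of \eqref{eq:kkt} is
\[
1=\sum_{y'\in Y}(\psi_y+\psi_{y'})\,f(y,y')\,\beta_{y'} .
\]
Let $x\in D$. Multiply by $\beta_yf(x,y)$, sum over $y$ and symmetrize:
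\[
f\beta(x)=\sum_{y,y'}\beta_y\beta_{y'}\frac{\psi_y+\psi_{y'}}2f(y,y')[f(x,y)+f(x,y')].
\]
Inequality \eqref{eq:T} says that
\[
f(y,y')\,[f(x,y)+f(x,y')]\ge\tfrac1p\,f(x,y)f(x,y').
\]
Hence $f\beta(x)\ge\frac1p\,f(\psi\beta)(x)\,f\beta(x)$, that is,
\begin{equation}\label{eq:dual}
f(\psi\beta)(x)\le p\qquad\text{for all }x\in D.
\end{equation}

\emph{A hyperbolic rotation.} Evaluate \eqref{eq:kkt} in the direction $(\dot\beta,\dot b)=(b,\beta)$. In this direction, $|\beta|^2-|b|^2$ and all the differences $\beta_y\beta_{y'}-b_yb_{y'}$ have zero derivative. What remains is
\[
-\frac\tau2J-\varepsilon|\beta|=-\tau\sum_y\psi_y\beta_y\,f\nu(y).
\]
By the symmetry of $f$ and \eqref{eq:dual},
\[
G\le J\le2\sum_x\nu_x\,f(\psi\beta)(x)\le2p|\nu| ,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\beta\ne0$. In the first two steps, $D$ and $f$ are finite.

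\emph{Step 1: part (a).} Let $Y=\{y:\beta_y>\beta'_y\}$ and put
\[
\beta_1=\beta1_Y,\quad\beta_0=\beta1_{Y^c},\quad b=\beta'1_Y,\quad\nu=(\beta'-\beta)1_{Y^c}.
\]
On $Y$, the hypothesis reads $\beta_1(f\beta_1+f\beta_0)\le b\,(fb+f\nu+f\beta_0)$. Since $b\le\beta_1$, we may delete $f\beta_0$ from both sides. Lemma~\ref{lem:key} then gives
\[
|\beta_1|^2\le|b|^2+2p|b||\nu|\le H(p)^2\,(|b|+|\nu|)^2 .
\]
The second inequality comes from the identity
\[
p^2(u+v)^2-(2p-1)(u^2+2puv)=((p-1)u-pv)^2 .
\]
Take square roots and add $|\beta_0|\le H(p)|\beta_0|$ to obtain (a).

\emph{Step 2: part (b).} Fix $z$, let $w=f(z,\cdot)$, and set
\[
\tilde f(y,y')=\frac{f(y,y')}{w(y)w(y')},\qquad\tilde\beta=w\beta,\qquad\tilde\beta'=w\beta' .
\]
Then $(\tilde f\tilde\beta)\tilde\beta=\Lambda\beta$ and $|\tilde\beta|=f\beta(z)$, and likewise for $\beta'$. Inequality \eqref{eq:T} for $1/\tilde f$ is exactly \eqref{eq:P}. So (b) follows from (a) applied to $\tilde f$.

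\emph{Step 3: compact $D$ and $\delta>0$.} Partition $D$ into finitely many Borel cells, one of which is $\{z\}$, so that $f$ varies by a factor of at most $1+\varepsilon$ on each product of cells. Move the mass of each cell to one of its points. The resulting measures satisfy $\Lambda\bar\beta\le\Lambda((1+\varepsilon)\bar\beta')$. Apply the finite case and let $\varepsilon\to0$.

\emph{Step 4: general $\delta$.} For $q>0$, let $\delta_q=\max(\delta,q)$ and $f_q=1/\delta_q$. Clearly $\delta_q$ inherits \eqref{eq:T}. In case (b) it also inherits \eqref{eq:P}. This is immediate if $\delta(x,z)\ge q$ and $\delta(y,y')\ge q$. If $\delta(x,z)<q$, the left side of \eqref{eq:P} for $\delta_q$ is at most $qp[\delta_q(x,y)+\delta_q(x,y')]$. If $\delta(y,y')<q$, it is at most $qp[\delta_q(x,y)+\delta_q(z,y)]$. Both bounds are at most the right side.

Since $f>0$, the hypothesis implies that $\beta=\theta\beta'$ for some density $\theta$, and that $\theta f\beta\le f\beta'$ holds $\beta'$-a.e. The function $\theta f\beta$ is finite and positive $\beta$-a.e. Hence, as $q\downarrow0$, the sets
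\[
A_q=\{\theta f\beta\le(1+\varepsilon)^2f_q\beta'\}
\]
increase to a set of full $\beta$-measure. Step 3 applies to the kernel $f_q$ and the measures $\beta1_{A_q}$ and $(1+\varepsilon)\beta'$. Let $q\to0$ by monotone convergence, and then let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{Lower Bounds}

The toy example can be reproduced with $x$ and $y$ replaced by clouds of peers. The next lemma holds for any $f$ as in Section~\ref{sec:model}.

\begin{lem}\label{lem:low}
Let $m_X,m_Y$ be admissible measures and let $0<a<\infty$, with $fm_Y\le a\,fm_X$ on the support of $m_Y$. Let $p\ge1$. If some $z$ satisfies $fm_Y(z)>0$ and $fm_Y(z)\ge2pa\,fm_X(z)$, then $S(f)\ge H(p)$.
\end{lem}

\begin{IEEEproof}
Let $s=1/\sqrt{2p-1}$, $\beta=m_Y$ and $\beta'=s\,m_Y+a(1/s-s)\,m_X$. On the support of $m_Y$ we have $s\,f\beta'\ge f\beta$, so $\Lambda\beta\le\Lambda\beta'$. These two demands are admissible, and their populations are $\beta$ and $\beta'$ by Proposition~\ref{prop:eq}. Finally,
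\[
\frac{\mu'(z)}{\mu(z)}\le s+\frac{1/s-s}{2p}=\frac1{H(p)},
\]
which proves the claim.
\end{IEEEproof}

\subsection{The TCP Case}

A metric space is \emph{Ptolemaic} if its distance satisfies \eqref{eq:P} with $p=1$. Every CAT(0) space is Ptolemaic \cite{fls}. This includes Euclidean spaces, hyperbolic spaces and trees.

\begin{thm}[TCP with unlimited range]\label{thm:tcp}
Let $f(r)$ be one of the rate functions $\frac Cr$, $\frac C{r+q}$ and $\frac Cr\wedge U$ of \cite{bmnv}, with no range.
\begin{enumerate}
\item[(a)] In every metric space, extra demand does not increase the mean latency of the incumbents: $\int W'd\lambda\le\int Wd\lambda$ for admissible $\lambda\le\lambda'$.
\item[(b)] In every Ptolemaic space, it increases the latency of no peer: $W'\le W$ everywhere.
\item[(c)] In every metric space, $S(f)\le2/\sqrt3$. For $C/r$, no smaller constant is valid in all metric spaces.
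\end{enumerate}
\end{thm}

In words, the triangle inequality protects the average peer, and Ptolemy's inequality protects each peer.

\begin{IEEEproof}
Up to a constant factor, $\delta$ is $d$, $d+q$ or $\max(d,C/U)$. All three satisfy \eqref{eq:T} with $p=1$.

(a) The population of incumbents in the second system is $b=W'\lambda\le\beta'$. Thus $\Lambda b\le\mu'b=\lambda=\Lambda\beta$, and Theorem~\ref{thm:main}(a) gives $|b|\le|\beta|$.

(b) We need \eqref{eq:P} with $p=1$. For $\max(d,C/U)$, this was shown in Step 4. For $d+q$, expand both sides in powers of $q$. The constant terms are ordered by assumption, and the quadratic terms are $q^2$ and $2q^2$. The linear terms are ordered because the sum of the diagonals of a quadrilateral is at most its perimeter.

(c) Let $l_1,l_2,l_3,l_4$ be the values of $\delta$ on $(x,y)$, $(y,z)$, $(z,y')$ and $(y',x)$. By symmetry, assume that $l_1$ is the smallest. Then
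\begin{align*}
\delta(x,z)\delta(y,y')&\le(l_1+l_2)(l_1+l_4)\\
&=2l_1^2+2l_2l_4-(l_2-l_1)(l_4-l_1)\\
&\le2(l_1l_3+l_2l_4).
\end{align*}
So \eqref{eq:P} holds with $p=2$, and $H(2)=2/\sqrt3$.

For optimality, take $C=1$ and consider $k$ sites that are each linked to two hubs, that is, the graph $K_{2,k}$. Replace each vertex by a Euclidean disc of diameter $1$, and use the graph distance between points of different discs. This is a compact metric space. Let $m_Y$ be the uniform probability on the $k$ sites and $m_X$ the uniform probability on one hub. Let $z$ lie in the other hub. On the sites, $fm_Y\le\frac12+\frac4k$ and $fm_X=1$. Moreover, $fm_Y(z)=1$ and $fm_X(z)=\frac12$. For $k\ge8$, Lemma~\ref{lem:low} applies with $p=2k/(k+8)$, which tends to $2$.
\end{IEEEproof}

\section{Range Constraints}\label{sec:range}

The basic model of \cite{bmnv} keeps traffic local by using $f(r)=\frac Cr1_{r\le R}$. The time per bit is then infinite beyond the range, so Theorem~\ref{thm:main} does not apply. We now determine how local a rate function can be if its slowdown is to remain bounded.

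\subsection{Unbounded Slowdown}

The harm can be arbitrarily large even when the initial demand is uniform.

\begin{prop}\label{prop:uniform}
Let $f(r)=\frac Cr1_{r\le R}$ on a square torus of side at least $10R$, and let $\lambda$ be uniform. For every $M$, there are a demand $\lambda'\ge\lambda$ with bounded density and a disc on which $W'\ge MW$.
\end{prop}

\begin{IEEEproof}
Let $\lambda_0$ be the density of $\lambda$, so that $\mu=\sqrt{2\pi CR\lambda_0}$. Fix $\varepsilon\le R/6$. Let $\beta'$ have density $a$ on $B(0,3\varepsilon)$, density $t$ outside $B(0,R+\varepsilon)$ and density $s$ in between, where
\[
a=\sqrt{\frac{\lambda_0}{C\varepsilon}},\qquad s=\frac{\lambda_0R}{\pi\varepsilon^2Ct},
\]
and $t$ is large enough that $t\ge s$.

On $B(0,3\varepsilon)$, we have $f\beta'\ge9\pi\varepsilon^2aC/(6\varepsilon)\ge\lambda_0/a$. Every other point has within its range a disc of radius $\varepsilon$ that lies outside $B(0,R+\varepsilon)$. At such a point, $f\beta'\ge\pi\varepsilon^2tC/R=\lambda_0/s$. Hence $\lambda':=\Lambda\beta'\ge\lambda$.

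On $B(0,\varepsilon)$, the outer region is out of range, so $\mu'\le2\pi C(4\varepsilon a+Rs)$. As $t\to\infty$, this bound tends to $\mu\sqrt{32\pi\varepsilon/R}$. It remains to take $\varepsilon$ small.
\end{IEEEproof}

By Corollary~\ref{cor:stoch}, the same effect occurs in the stochastic system at high load.

\subsection{Exponential Throttling}

\begin{thm}[Limit of locality]\label{thm:local}
Consider the Euclidean plane.
\begin{enumerate}
\item[(a)] Let $f(r)$ be nonincreasing, with $0<\int_0^1rf(r)dr<\infty$. If $S(f)<\infty$, there are $c_1,c_2>0$ such that $f(r)\ge c_1e^{-c_2r}$ for all $r$.
\item[(b)] For every $R>0$, the rate function $f(r)=\frac Cre^{-r/R}$ has $S(f)=1$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) Choose $\varepsilon$ with $f(5\varepsilon)>0$, and $p$ with $H(p)>S(f)$. Let $m_Y$ and $m_X$ be the uniform probabilities on the discs of radius $\varepsilon$ centered at $(0,0)$ and $(-3\varepsilon,0)$. The first condition of Lemma~\ref{lem:low} holds with $a=\sup fm_Y/f(5\varepsilon)$. For $z=(r,0)$ with $r>\varepsilon$, the lemma therefore forces
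\[
f(r+\varepsilon)\le fm_Y(z)\le2pa\,fm_X(z)\le2pa\,f(r+2\varepsilon).
\]
Iterating this inequality from $r=2\varepsilon$ gives the claim.

(b) Up to a constant factor, $f$ is the Green function of $R^{-2}-\nabla^2$ on $\R^3\supset\R^2$. It satisfies the domination principle: if $m$ and $\nu$ have finite energy and $fm\le f\nu$ holds $m$-a.e., then $fm\le f\nu$ everywhere. (See \cite[Sec.~2.2]{fot} for the inequality Lebesgue-a.e.\ in $\R^3$. It extends to every point because a potential is the limit of its averages over small balls.)

Take $m=(\beta-\beta')^+$ and $\nu=(\beta'-\beta)^+$. From $\mu\beta\le\mu'\beta'$ we get $\mu\le\mu'$ at $m$-almost every point. Subtracting $f(\beta\wedge\beta')$, which is finite $m$-a.e., gives $fm\le f\nu$ there, and hence everywhere. Adding it back gives $\mu\le\mu'$.
\end{IEEEproof}

Under a uniform demand, the fluid latency of \cite{bmnv} depends on $f$ only through the strength $\gamma=2\pi\int rf(r)dr$. The strength equals $2\pi CR$ both for the range $R$ and for the throttle $e^{-r/R}$, so the two latencies coincide. The flow through the underlying network is proportional to $\int r^2f(r)dr/\int rf(r)dr$ \cite{bmnv}. This ratio goes from $R/2$ to $R$, so the throttle protects every peer at the price of twice the flow.

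\section{Extensions of the Model}\label{sec:ext}

The three extensions below are statements about fluid steady states.

\subsection{Other Exponents}

Hyperbolic space is proposed in \cite{bmnv} as a more faithful geometry for networks. In the hyperbolic plane, the slowdown of a locally integrable power law can be computed exactly.

\begin{thm}\label{thm:hyp}
In the hyperbolic plane, let $f(r)=C/r^\alpha$ with $0<\alpha<2$. Then $S(f)=1$ for $\alpha\le1$, and
\[
S(f)=\frac{2^{\alpha-1}}{\sqrt{2^\alpha-1}}>1\qquad\text{for }1<\alpha<2 .
\]
\end{thm}

\begin{IEEEproof}
Let $p=\max(1,2^{\alpha-1})$. Since $(u+v)^\alpha\le p(u^\alpha+v^\alpha)$, the function $d^\alpha$ satisfies \eqref{eq:T} and \eqref{eq:P}. Hence $S(f)\le H(p)$.

For the lower bound, let $\alpha>1$, and take $C=1$ and curvature $-1$. Let $m_Y$ be the uniform probability on the annulus $Y=\{L\le d(z,\cdot)\le L+1\}$, so that $fm_Y(z)\ge(L+1)^{-\alpha}$. Two points of $Y$ that form an angle $\omega$ at $z$ satisfy $\sinh(d/2)\ge\sinh L\,\sin(\omega/2)$.

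Fix $y\in Y$. The points with $\omega\ge L^{-2}$ are at distance at least $2L-O(\log L)$ from $y$. The others contribute $O(L^{-2})$ to $fm_Y(y)$ outside $B(y,1)$, and $O(e^{-L})$ inside it. Therefore $\sup_Yfm_Y\le(1+o(1))(2L)^{-\alpha}$.

Let $m_X$ be the uniform probability on a unit disc so far away that $fm_X=(1+o(1))fm_X(z)$ on $Y$. With $a=\sup_Yfm_Y/\inf_Yfm_X$, we get $fm_Y(z)\ge(2^\alpha-o(1))\,a\,fm_X(z)$. Apply Lemma~\ref{lem:low} and let $L\to\infty$.
\end{IEEEproof}

\begin{table}
\centering
\caption{Slowdown of some rate functions}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|}
\hline
$f(r)$ & Space & $S(f)$\\
\hline\hline
$\frac Cr$, $\frac C{r+q}$, $\frac Cr\wedge U$ & Ptolemaic & $1$\\
\hline
$\frac Cr$ & Supremum over metric spaces & $2/\sqrt3$\\
\hline
$\frac C{r^\alpha}$, $1<\alpha<2$ & Hyperbolic plane & $\frac{2^{\alpha-1}}{\sqrt{2^\alpha-1}}$\\
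\hline
$\frac Cr1_{r\le R}$, $U1_{r\le R}$ & Euclidean plane & $\infty$\\
\hline
$\frac Cre^{-r/R}$ & Euclidean plane & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Restricted Overlays}

Since early departures can hurt other peers, one might try to lower the mean latency by cutting or slowing some connections, as in Braess's paradox \cite{braess}. Under the triangle inequality, no fluid steady state achieves this.

\begin{cor}
Let $f$ be as in Theorem~\ref{thm:tcp}, on any compact metric space, and let $\lambda$ be admissible. Suppose that a population $\tilde\beta$ downloads at rates $\tilde\mu\le f\tilde\beta$ and meets the demand: $\tilde\mu\tilde\beta=\lambda$. Then its mean latency $|\tilde\beta|/|\lambda|$ is at least the unrestricted mean latency $|\beta|/|\lambda|$.
\end{cor}

\begin{IEEEproof}
We have $\Lambda\beta=\lambda\le\Lambda\tilde\beta$. Apply Theorem~\ref{thm:main}(a) with $p=1$.
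\end{IEEEproof}

\subsection{Seeders and Abandonment}

The corresponding fluid equations of \cite{bmnv} take the form $(f\beta+h)\beta=\lambda$. If peers seed for a time $T_S$, then $h=T_Sf\lambda$ and $\mu=f\beta+h$. If instead they abandon at a constant rate, then $h$ is that rate and $\mu=f\beta$.

\begin{cor}
Let $\delta$ be finite and continuous and satisfy \eqref{eq:T} and \eqref{eq:P}. In either variant, any solutions for admissible demands $\lambda\le\lambda'$ satisfy $\mu\le H(p)\mu'$ everywhere.
\end{cor}

\begin{IEEEproof}
Write $h'=h+f\nu$, with $\nu=T_S(\lambda'-\lambda)$ for seeders and $\nu=0$ for abandonment. Take a Borel set $Y$ such that $\beta\ge\beta'$ on $Y$ and $\beta\le\beta'$ outside $Y$. Put $\beta_1=\beta1_Y$, $\beta_0=\beta-\beta_1$, $\beta''=\beta'-\beta_0+\nu$ and $k=f\beta_0+h$. On $Y$,
\[
(f\beta_1+k)\beta\le(f\beta''+k)\beta' .
\]
There, $k\beta'\le k\beta\le\lambda$ and $\beta'\le\beta''$, so $\Lambda\beta_1\le\Lambda\beta''$. Theorem~\ref{thm:main}(b) gives $f\beta_1\le H(p)f\beta''$. Since $H(p)\ge1$, the claim follows on adding $f\beta_0$, and also $h$ in the case of seeders.
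\end{IEEEproof}

\section{Conclusion}

In the fluid limit of a network-limited P2P system, an arbitrary increase of the demand changes the latency at every location $z$ according to the law
\[
W'(z)\le\frac p{\sqrt{2p-1}}\,W(z),
\]
where $p$ measures how far the time per bit is from a Ptolemaic distance. The constant is optimal for each $p$. Table~\ref{tab} collects the slowdowns obtained in this paper.

The law holds under three conditions.
(1) The load is high. The bound passes to the stochastic system asymptotically, through Corollary~\ref{cor:stoch}, and we make no claim at a fixed load.
(2) The demands are admissible, which excludes concentrations that are too strong for the singularity of the rate function.
(3) The time per bit is finite and continuous and satisfies \eqref{eq:T} and \eqref{eq:P}. A finite range violates this condition and, in the plane, allows an unbounded slowdown. An exponential throttle keeps planar traffic local and harms no peer.

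\begin{thebibliography}{99}

\bibitem{bmnv} F.~Baccelli, F.~Mathieu, I.~Norros, and R.~Varloot, ``Can P2P networks be super-scalable?'' in \emph{Proc. IEEE INFOCOM}, 2013, arXiv:1304.6489.

\bibitem{bmn11} F.~Baccelli, F.~Mathieu, and I.~Norros, ``Spatial interactions of peers and performance of file sharing systems,'' arXiv:1108.4129, 2011.

\bibitem{bmn17} F.~Baccelli, F.~Mathieu, and I.~Norros, ``Mutual service processes in Euclidean spaces: existence and ergodicity,'' \emph{Queueing Systems}, vol.~86, 2017.

\bibitem{sinkhorn} R.~Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{idel} M.~Idel, ``A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps,'' arXiv:1609.06349, 2016.

\bibitem{crawford} V.~P. Crawford, ``Comparative statics in matching markets,'' \emph{J. Econom. Theory}, vol.~54, 1991.

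\bibitem{dlms} C.~Decker, E.~H. Lieb, R.~J. McCann, and B.~K. Stephens, ``Unique equilibria and substitution effects in a stochastic model of the marriage market,'' arXiv:1012.1904, 2010.

\bibitem{gv} A.~Grigor'yan and I.~Verbitsky, ``Pointwise estimates of solutions to nonlinear equations for nonlocal operators,'' arXiv:1707.09596, 2017.

\bibitem{fnv} M.~Frazier, F.~Nazarov, and I.~Verbitsky, ``Global estimates for kernels of Neumann series and Green's functions,'' \emph{J. London Math. Soc.}, vol.~90, 2014.

\bibitem{mf} O.~L. Mangasarian and S.~Fromovitz, ``The Fritz John necessary optimality conditions in the presence of equality and inequality constraints,'' \emph{J. Math. Anal. Appl.}, vol.~17, 1967.

\bibitem{fls} T.~Foertsch, A.~Lytchak, and V.~Schroeder, ``Nonpositive curvature and the Ptolemy inequality,'' \emph{Int. Math. Res. Not.}, 2007.

\bibitem{fot} M.~Fukushima, Y.~Oshima, and M.~Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd~ed. De Gruyter, 2011.

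\bibitem{braess} D.~Braess, ``\"Uber ein Paradoxon aus der Verkehrsplanung,'' \emph{Unternehmensforschung}, vol.~12, 1968.

\end{thebibliography}
\end{document}
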